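# Stay Positive: Identifying Sparse Signals in Noise Beyond the Square-Root Bottleneck

Claude

*Autonomous unpublished manuscript*

***Abstract*— A theorem of Tropp gives conditions under which $\ell_1$-penalized least squares, applied to a noisy sparse signal, selects no incorrect atom. Guarantees of this kind that cover every support in a redundant $d$-dimensional dictionary have been limited to $O(\sqrt d)$ atoms. This article proves the same conclusions, for the same convex program, under a new spectral condition that takes the signs of the coefficients into account. Tropp's coherence bounds for real signals follow with their exact constants.**

**We then construct dictionaries of $d^{4/3-\eta}$ atoms in which the condition holds for every nonnegative signal with up to a constant times $d^{2/3}$ terms. Both exponents are optimal among dictionaries that obey an upper isometry bound once a component common to all atoms is removed.**

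***Index Terms*— Coherence, convex program, lasso, M-matrix, sparse representations, spherical codes, support recovery**

## I. Introduction

A method for sparse recovery can make two kinds of mistakes:

1) It can overlook an elementary signal that is present.
2) It can report an elementary signal that is absent.

The first kind is inevitable when a coefficient is buried in the noise. This paper asks how many terms a signal may contain before convex relaxation is forced into the second kind.

### A. The Model Problem

We observe
$$s=\Phi c+\nu ,\tag{1}$$
where $\Phi$ is a real $d\times N$ matrix with unit-norm columns $\varphi_\omega$, called atoms. The vector $c$ has at most $m$ nonzero entries, and $\nu$ is noise. We seek guarantees that hold for all supports at once, whatever the sizes of the coefficients.

### B. Convex Relaxation

The two standard convex programs are
$$\min_b\ \tfrac12\|s-\Phi b\|_2^2+\gamma\|b\|_1,\qquad(\ell_1\text{-PENALTY})$$
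$$\min_b\ \|b\|_1\quad\text{subject to}\quad\|s-\Phi b\|_2\le\delta .\qquad(\ell_1\text{-ERROR})$$

Let $\Lambda$ index $m$ linearly independent atoms, and let $a_\Lambda=\Phi_\Lambda c_\Lambda$ be the projection of $s$ onto their span. Tropp [1, Thm. 8] assumes that
$$\|\Phi^*(s-a_\Lambda)\|_\infty\le\gamma\,\mathrm{ERC}(\Lambda),\qquad \mathrm{ERC}(\Lambda)=1-\max_{\omega\notin\Lambda}\|\Phi_\Lambda^\dagger\varphi_\omega\|_1\ge0 .$$
He concludes that ($\ell_1$-PENALTY) has a unique solution, which is supported in $\Lambda$ and lies within $\gamma\|(\Phi_\Lambda^*\Phi_\Lambda)^{-1}\|_{\infty,\infty}$ of $c_\Lambda$ in each coordinate.

To cover every support, he assumes $m\mu\le\frac12$, where $\mu$ is the coherence [1, Cor. 9]. See also [2], [3]. When $N\ge2d$, the Welch bound [4] then forces $m\le\sqrt{d/2}$. This is the square-root bottleneck.

If $\mathrm{ERC}(\Lambda)<0$, some signal supported on $\Lambda$ is misidentified [1, Thm. 20]. A theorem that reaches such supports must therefore use information about the coefficients. We use only their signs.

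### C. Contributions

- Theorem 5 and Corollary 6 replace the ERC by a *signed recovery coefficient*. It is never smaller than the coherence estimate in [1], and it can be positive when the ERC is very negative. They also show that the minimizer makes no sign error and overestimates no coefficient.
- Theorem 7 and Corollary 8 give dictionaries with $N\ge d^{4/3-\eta}$ in which these conclusions hold for **every** nonnegative signal with $m\asymp d^{2/3}$ terms. The program is unchanged: there is no positivity constraint and no thresholding step.
- Theorem 9 shows that neither exponent can be raised within a broad class of dictionaries. It also shows that redundant restricted isometries cannot pass $O(\sqrt d)$, even for nonnegative signals.

To our knowledge, no earlier result excludes incorrect atoms from the minimizer on all supports of size $m\gg\sqrt d$ in a dictionary with $N\ge2d$.

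### D. Outline

Section II introduces the new coefficient, and Section III proves the basic lemmata. Sections IV and V treat the two convex programs. Section VI discusses earlier work and limitations. The appendices contain the construction and the converse.

## II. Background

### A. The Dictionary

All scalars are real, and the atoms are indexed by a set $\Omega$. The Gram matrix is $G=\Phi^*\Phi$, and the coherence is $\mu=\max_{\lambda\ne\omega}|G_{\lambda\omega}|$. For a square matrix, a subscript $\Lambda$ indicates a principal submatrix, and $\|\cdot\|$ is the spectral norm.

We write $\mathbf 1$ for the vector of ones and $J=\mathbf 1\mathbf 1^*$. Inequalities between vectors hold entrywise. The positive and negative parts of a vector are defined by $h=h_+-h_-$.

### B. The Signed Recovery Coefficient

A *signed support* $(\Lambda,\theta)$ consists of a set $\Lambda$ of $m\ge1$ indices and a vector $\theta\in\{\pm1\}^\Lambda$. A vector $c$ *conforms* to it if $\operatorname{supp}(c)\subset\Lambda$ and $\theta_\lambda c_\lambda\ge0$ on $\Lambda$. Put
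$$M=\operatorname{diag}(\theta)\,G_\Lambda\operatorname{diag}(\theta)-\mu J,\qquad \alpha(\Lambda,\theta)=\lambda_{\min}(M).$$
When $\alpha(\Lambda,\theta)>0$, the atoms in $\Lambda$ are linearly independent, and we define
$$\mathrm{SRC}(\Lambda,\theta)=\frac{\alpha(\Lambda,\theta)}{\alpha(\Lambda,\theta)+m\mu}.$$

*Proposition 1:* The off-diagonal entries of $M$ are nonpositive, and $\alpha(\Lambda,\theta)\ge1-(2m-1)\mu$.

*Proof:* The diagonal entries equal $1-\mu$, and the others lie in $[-2\mu,0]$. Apply Gershgorin's theorem. ∎

A pair of signed atoms whose inner product equals $+\mu$ contributes nothing to $M$. We will exploit dictionaries in which almost every pair has this property.

### C. Optimality Conditions

Let $L$ be the objective function of ($\ell_1$-PENALTY), with $\gamma>0$. By subdifferential calculus, $b$ minimizes $L$ if and only if
$$\|\Phi^*(s-\Phi b)\|_\infty\le\gamma\quad\text{and}\quad\langle s-\Phi b,\varphi_\omega\rangle=\gamma\operatorname{sgn}b_\omega\ \text{ for }\omega\in\operatorname{supp}(b).\tag{2}$$
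Since the squared norm is strictly convex, all minimizers share the same $\Phi b$, and hence the same $\|b\|_1$.

## III. Fundamental Lemmata

Throughout this section, $s$ has the form (1), the vector $c$ conforms to $(\Lambda,\theta)$, and $0<\alpha\le\alpha(\Lambda,\theta)$. We assume
$$\|\Phi^*\nu\|_\infty\le\zeta,\qquad\|\Phi_\Lambda^*\nu\|_\infty\le\zeta_\Lambda,\qquad\gamma\ \ge\ \zeta+\frac{m\mu}{\alpha}\,(\zeta+\zeta_\Lambda).\tag{3}$$
Negating an atom together with its coefficient does not affect $L$. We may therefore take $\theta=\mathbf 1$ and $c\ge0$.

### A. A Maximum Principle

Proposition 1 implies that
$$h_+^*Mh_-\le0\quad\text{for every }h\in\mathbb R^\Lambda.\tag{4}$$
The next fact is classical in the theory of M-matrices [5].

*Lemma 2:* Suppose that each $\lambda\in\Lambda$ satisfies $h_\lambda\ge0$ or $(Mh)_\lambda\ge0$. Then $h\ge0$.

*Proof:* The hypothesis and (4) give $0\le h_-^*Mh\le-h_-^*Mh_-\le-\alpha\|h_-\|_2^2$. ∎

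### B. Restricted Minimizers

As in [1], we first solve a restricted problem. Here the restriction fixes the signs as well as the support.

*Lemma 3:* Let $b_\star$ minimize $L$ over nonnegative vectors supported in $\Lambda$, and put $h=c-b_\star$. Then
$$h\ge0,\qquad\mu\|h\|_1+\zeta\le\gamma,\qquad G_\Lambda h\le(\gamma+\zeta_\Lambda)\mathbf 1 .$$

*Proof:* Write $z=\Phi^*\nu$, so that $\Phi^*(s-\Phi b_\star)=Gh+z$. Optimality in the restricted problem means
$$(Gh+z)_\lambda\le\gamma\ \text{ for }\lambda\in\Lambda,\quad\text{with equality where }b_\star(\lambda)>0.\tag{5}$$
This gives the third claim. With $\beta=\gamma-\mu\mathbf 1^*h$, we may rewrite (5) as
$$(Mh)_\lambda\le\beta-z_\lambda,\quad\text{with equality where }b_\star(\lambda)>0 .$$

Suppose that $\beta<\zeta$. Then $Mh\le(\zeta+\zeta_\Lambda)\mathbf 1$, and (4) yields
$$\frac\alpha m\|h_+\|_1^2\le h_+^*Mh_+\le h_+^*Mh\le(\zeta+\zeta_\Lambda)\|h_+\|_1 .$$
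Thus $\mathbf 1^*h\le m(\zeta+\zeta_\Lambda)/\alpha$, and so
$$\gamma=\beta+\mu\mathbf 1^*h<\zeta+\frac{m\mu}\alpha(\zeta+\zeta_\Lambda).$$
This contradicts (3). Hence $\beta\ge\zeta$.

Now fix $\lambda\in\Lambda$. If $b_\star(\lambda)=0$, then $h_\lambda=c_\lambda\ge0$. Otherwise $(Mh)_\lambda=\beta-z_\lambda\ge0$. Lemma 2 gives $h\ge0$, and the inequality $\beta\ge\zeta$ becomes the second claim. ∎

### C. The Correlation Condition

*Lemma 4:* The vector $b_\star$ of Lemma 3 is the only global minimizer of $L$.

*Proof:* For $\omega\notin\Lambda$, Lemma 3 gives $|(Gh+z)_\omega|\le\mu\|h\|_1+\zeta\le\gamma$. For $\lambda\in\Lambda$, it gives $(Gh+z)_\lambda\ge h_\lambda-\mu\|h\|_1-\zeta\ge-\gamma$. Together with (5), these bounds verify (2).

Let $b_\star+v$ be another minimizer. Then $\Phi v=0$ and $\|b_\star+v\|_1=\|b_\star\|_1$. Let $u$ be the restriction of $v_-$ to $\Lambda$, and put $v'=v+u$. The vectors $u$ and $v'$ have disjoint supports, and $\Phi u=\Phi v'$. Since
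$$\|b_\star+v\|_1\ge\|b_\star\|_1-\|u\|_1+\|v'\|_1,$$
we have $\|v'\|_1\le\|u\|_1$. Therefore
$$u^*Gu=u^*Gv'\le\mu\|u\|_1\|v'\|_1\le\mu(\mathbf 1^*u)^2 .$$
This says that $u^*Mu\le0$. It follows that $u=0$, and then $v=0$. ∎

## IV. $\ell_1$ Penalization

### A. Performance of ($\ell_1$-PENALTY)

*Theorem 5:* Let $s=\Phi c+\nu$, where $c$ conforms to a signed support $(\Lambda,\theta)$ of size $m$. Suppose that $0<\alpha\le\alpha(\Lambda,\theta)$ and that $\gamma>0$ satisfies (3). Then the following hold.

- The program ($\ell_1$-PENALTY) has exactly one solution $b_\star$.
- This solution vanishes off $\Lambda$, and $0\le\theta_\lambda b_\star(\lambda)\le|c_\lambda|$ on $\Lambda$.
- Its error satisfies
$$\|b_\star-c\|_1\le\frac{m(\gamma+\zeta_\Lambda)}{\alpha+m\mu},\tag{6}$$
$$\|b_\star-c\|_\infty\le\frac{(\alpha+2m\mu)(\gamma+\zeta_\Lambda)}{(1+\mu)(\alpha+m\mu)}\le2(\gamma+\zeta_\Lambda).\tag{7}$$
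- Every index at which $|c_\lambda|$ exceeds the bound (7) is selected.

*Proof:* Lemmata 3 and 4 give the first two items. In the notation of Section III, we have $h\ge0$, so
$$\Big(\frac\alpha m+\mu\Big)\|h\|_1^2\le h^*Mh+\mu\|h\|_1^2=h^*Gh\le(\gamma+\zeta_\Lambda)\|h\|_1 .$$
This is (6). For $\lambda\in\Lambda$, we also have
$$(1+\mu)h_\lambda-\mu\|h\|_1\le(Gh)_\lambda\le\gamma+\zeta_\Lambda .$$
Substitute (6) to obtain (7). The last item follows. ∎

In words, each coefficient is pulled toward zero by a controlled amount, and no new atom appears. The product $m\mu$ affects the choice of $\gamma$, but it need not be small.

To compare with [1], take $c=c_\Lambda$ and $\nu=s-a_\Lambda$. Then we may set $\zeta_\Lambda=0$.

*Corollary 6:* Let $s$ be any signal. Suppose that $\alpha(\Lambda,\theta)>0$, that $c_\Lambda$ conforms to $(\Lambda,\theta)$, and that
$$\|\Phi^*(s-a_\Lambda)\|_\infty\le\gamma\,\mathrm{SRC}(\Lambda,\theta).$$
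Then all conclusions of [1, Thm. 8] hold. In addition, $\|b_\star-c_\Lambda\|_\infty\le2\gamma$, and each $b_\star(\lambda)$ lies between $0$ and $c_\Lambda(\lambda)$.

*Proof:* Apply Theorem 5. The error bound of [1] also holds because (2) gives $\|G_\Lambda(c_\Lambda-b_\star)\|_\infty\le\gamma$. ∎

One may therefore use the larger of ERC and SRC in Tropp's theorem. If $m\mu\le\frac12$, Proposition 1 permits the choice $\alpha=1-(2m-1)\mu$. Then (3) and (7) become
$$\zeta\le\gamma\,\frac{1-(2m-1)\mu}{1-(m-1)\mu}\qquad\text{and}\qquad\|b_\star-c_\Lambda\|_\infty\le\frac{\gamma}{1-(m-1)\mu}.$$
This is exactly the real case of [1, Cor. 9].

### B. Example: Passing the Bottleneck

The next theorem, proved in Appendix I, shows how much further the new condition reaches. Let $m_+$ and $m_-$ count the positive and negative entries of $\theta$.

*Theorem 7:* Fix an integer $r\ge2$ and a number $\eta\in(0,1/r)$. For a prime $p$, put $q=p^r$ and $m_0=10^{-10}\eta^2q$. If $p$ is large enough, there is a dictionary with
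$$d\le p^{2r-1},\qquad N\ge\tfrac12q^{2-\eta},\qquad\mu=p^{1-r}$$
that has the following properties.

- Every signed support with $m\le m_0$ and $m_+m_-\le\mu^{-2}/64$ satisfies $\alpha(\Lambda,\theta)\ge\frac12$.
- For each positive integer $k\le m_0/4$, some set of $2k$ atoms satisfies $\mathrm{ERC}(\Lambda)\le1-k\mu/2$.

Consider the case $r=2$. The ERC is already negative on some supports of size $O(d^{1/3})$. Theorem 5, on the other hand, covers all nonnegative signals with up to a constant times $d^{2/3}$ terms.

*Corollary 8:* Fix $\eta\in(0,\frac13)$. For every large $d$, there is a dictionary of $N\ge d^{4/3-\eta}$ atoms in $\mathbb R^d$, with $\mu\le2d^{-1/3}$, for which the following holds. Let
$$1\le m\le10^{-11}\eta^2d^{2/3},\qquad\zeta>0,\qquad\gamma=(1+4m\mu)\,\zeta .$$
For every $c\ge0$ with at most $m$ nonzero entries and every $\nu$ with $\|\Phi^*\nu\|_\infty\le\zeta$, the program ($\ell_1$-PENALTY) has a unique solution $b_\star$, and
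$$0\le b_\star\le c,\qquad\|b_\star-c\|_1\le4m\zeta,\qquad\|b_\star-c\|_\infty\le4\gamma .$$

*Proof:* By Bertrand's postulate, there is a prime with $p^3\le d\le8p^3$. Apply Theorem 7 with $r=2$, and pad the atoms with zeros. Enlarge the support of $c$ to a set $\Lambda$ of size $m$. Then apply Theorem 5 with $\theta=\mathbf 1$, $\alpha=\frac12$, and $\zeta_\Lambda=\zeta$. ∎

For white Gaussian noise of variance $\sigma^2$, one may take $\zeta=2\sigma\sqrt{\log N}$. With probability at least $1-2/N$, the conclusions then hold for all these signals simultaneously. Negating atoms gives the same result for any assignment of signs that is fixed in advance.

### C. Optimality of the Exponents

Say that a dictionary *identifies positive signals of order $m$* if the following holds. For every $\gamma>0$ and every $c\ge0$ with at most $m$ nonzero entries, some solution of ($\ell_1$-PENALTY) with $s=\Phi c$ is supported in $\operatorname{supp}(c)$. This requirement involves no noise, and it is weaker than the conclusion of Theorem 5.

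Say that a dictionary is *$K$-bounded at order $m$* if
$$G=\kappa J+(1-\kappa)H,$$
where $0\le\kappa<1$, the matrix $H$ is positive semidefinite, and $\|H_\Lambda\|\le K$ whenever $|\Lambda|\le m$. The number $\kappa$ is the energy of a component shared by all atoms. A restricted isometry of order $m$ with unit columns qualifies with $\kappa=0$ and $K=2$. The dictionaries of Theorem 7 qualify with $K=2$ for $m\le m_0$, as Appendix I shows.

*Theorem 9:* Suppose that a dictionary is $K$-bounded at order $m$, identifies positive signals of order $m$, and has $N\ge120Kd$ atoms. Then:

- (a) $m\le6Kd^{2/3}$.
- (b) If $m\ge2K\sqrt d$, then $mN\le1800K^2d^2$.
- (c) If $\kappa=0$, then $m<2K\sqrt d$.

The proof appears in Appendix II. By (a), the sparsity level in Corollary 8 is optimal in this class up to a constant factor. By (b), that level requires $N=O(d^{4/3})$. By (c), the shared component cannot be omitted.

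## V. Error-Constrained $\ell_1$ Minimization

The same condition governs the second convex program.

*Theorem 10:* Let $s$, $c$, $(\Lambda,\theta)$, and $\alpha$ be as in Theorem 5, and let $\zeta$ and $\zeta_\Lambda$ satisfy the first two inequalities in (3). Choose $\delta>0$ with
$$\delta^2>\|\nu\|_2^2+\frac{m(\alpha+m\mu)}{\alpha^2}(\zeta+\zeta_\Lambda)^2.\tag{8}$$
Then the following hold.

- The program ($\ell_1$-ERROR) has exactly one solution $b_\star$.
- This solution vanishes off $\Lambda$, and $0\le\theta_\lambda b_\star(\lambda)\le|c_\lambda|$ on $\Lambda$.
- If $P_\Lambda$ is the orthogonal projector onto the range of $\Phi_\Lambda$, then
$$\|b_\star-c\|_2\le\|\Phi_\Lambda^\dagger\|\,(\delta+\|P_\Lambda\nu\|_2),\qquad\text{where }\|\Phi_\Lambda^\dagger\|\le\alpha^{-1/2}.$$

*Proof:* If $\|s\|_2\le\delta$, the solution is zero and the first two items are clear. Assume otherwise.

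Let $\gamma_0$ be the lower bound for $\gamma$ in (3). For $\gamma>\gamma_0$, let $b(\gamma)$ be the solution of ($\ell_1$-PENALTY). It is unique and stays in a compact box, so it depends continuously on $\gamma$. In the notation of Section III, relations (5) and (6) give
$$\|s-\Phi b(\gamma)\|_2^2=\|\nu\|_2^2+h^*(Gh+z)+h^*z\le\|\nu\|_2^2+\frac{m(\gamma+\zeta_\Lambda)^2}{\alpha+m\mu}.$$
As $\gamma\downarrow\gamma_0$, the last expression tends to the right-hand side of (8). For large $\gamma$, we have $b(\gamma)=0$. Hence some $\gamma>\gamma_0$ gives a residual of norm exactly $\delta$.

For this $\gamma$, any feasible $b$ with $\|b\|_1\le\|b(\gamma)\|_1$ satisfies $L(b)\le L(b(\gamma))$, so it equals $b(\gamma)$. The first two items now follow from Theorem 5.

In either case, $\Phi_\Lambda(c-b_\star)=P_\Lambda(s-\Phi b_\star)-P_\Lambda\nu$ and $\lambda_{\min}(G_\Lambda)\ge\alpha$. This proves the last item. ∎

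The choices $c=c_\Lambda$ and $\alpha=1-(2m-1)\mu$ recover the real case of [1, Cor. 15], apart from the endpoint value of $\delta$. For the signals of Corollary 8, it suffices that $\delta^2>\|\nu\|_2^2+8m(1+2m\mu)\zeta^2$.

## VI. Discussion

### A. Comparison with Related Work

Conditions that depend on signs go back to Fuchs [2], and Tropp proposed exploiting the subgradient in [1, Sec. VI-C]. For the lasso with a positivity constraint, the closest results are the nonnegative irrepresentable condition of Slawski and Hein [6] and the positive recovery coefficient of Itoh, Duarte, and Parente [7]. Such conditions can be sharper than ours for one given signal. These papers do not establish them on all supports beyond the bottleneck.

Wainwright [8], Candès and Plan [9], and Dossal et al. [10] reach sparsity of order $d/\log N$. Their signals are either random or fixed before the dictionary is drawn. Theorem 9(c) shows that, for restricted isometries, such results cannot be made uniform.

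Uniform error bounds are known at nearly linear sparsity, including for nonnegative signals [11]. A further thresholding step can then remove incorrect atoms [6], [12]. That approach tolerates larger $m$ than ours, but it does not describe the support of the minimizer, which is the subject of [1].

The exponent $2/3$ has appeared in two neighboring problems. Sidel'nikov's codes give on the order of $d^{4/3}$ unit vectors whose inner products are bounded above by $O(d^{-2/3})$, and Balla showed that this exponent is critical [13]. Kümmerle and Mixon [14] build explicit restricted isometries of order $d^{2/3-o(1)}$ by choosing vertices of a strongly regular graph so that small subsets span few edges. Appendix I follows a similar plan with a random choice of vertices. We claim no new isometry exponent.

### B. Limitations and Extensions

*1) Signs:* The range $m\asymp d^{2/3}$ concerns real signals whose signs are, with few exceptions, prescribed. The second item of Theorem 7 and [1, Thm. 20] show that our dictionaries cannot accommodate all sign patterns.

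*2) Noise:* In Corollary 8, the average error per coefficient is at most $4\zeta$. The penalty and the worst-case error bound, however, carry the factor $1+4m\mu$. At the top of the range in Theorem 7, where $m\asymp d^{r/(2r-1)}$, this factor has order $m^2/d$. Larger $r$ thus trades sparsity for robustness. We have not proved that this tradeoff is optimal.

*3) Generality:* The construction is randomized, and its constants are far from practical. We do not know whether the bound $m=O(d^{2/3})$ persists without $K$-boundedness.

### C. Conclusions

For signals with prescribed signs, the square-root bottleneck is not a limit of $\ell_1$ penalization. Among highly redundant $K$-bounded dictionaries, the best possible order for identifying every support is $d^{2/3}$.

## Appendix I
## Construction of the Dictionary

### A. A Dictionary with Two Inner Products

We begin with a classical two-distance configuration attached to an elliptic quadric; see [15]. Let $p$ be odd and $V=\mathbb F_p^{2r}$, so that $|V|=q^2$. Choose $a\in\mathbb F_p$ so that $(-1)^ra$ is a nonsquare, and set
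$$[x,\xi]=x_1\xi_1+\dots+x_{2r-1}\xi_{2r-1}+a\,x_{2r}\xi_{2r},\qquad Q(x)=[x,x].$$
Let $Z=\{\xi\in V:Q(\xi)=0\}$. Put
$$\mu=p^{1-r},\qquad\kappa=p^{1-2r}(1+p^r-p^{r-1}),$$
and note that $0\le\mu-\kappa\le1/q$ and $\mu^2\le1/q$. For $x\in V$, define $\varphi_x\in\mathbb R^Z$ by $\varphi_x(0)=\sqrt\kappa$ and
$$\varphi_x(\xi)=p^{1/2-r}\Big(\cos\frac{2\pi[x,\xi]}p+\sin\frac{2\pi[x,\xi]}p\Big)\quad\text{for }\xi\ne0 .$$
Call distinct points $x,y$ *neighbors* if $Q(x-y)=0$. Let $B$ be $\mu$ times the adjacency matrix of this graph.

*Proposition 11:* We have $|Z|=p^{2r-1}-p^r+p^{r-1}$, and the vectors $\varphi_x$ have Gram matrix
$$G=(1-\mu)I+\mu J-B.\tag{9}$$
Moreover, every $u\in\mathbb R^V$ satisfies
$$u^*Bu\le\|u\|_2^2+\|u\|_1^2/q.\tag{10}$$

*Proof:* Write $e(t)=\exp(2\pi\mathrm it/p)$, and let $\chi$ be the quadratic character. The quadratic Gauss sum has square $\chi(-1)p$. For $t\ne0$, completing the square therefore gives
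$$\sum_{\xi\in V}e\big(tQ(\xi)+[x,\xi]\big)=\chi\big((-1)^ra\big)\,p^r\,e\big(-Q(x)/4t\big)=-p^r\,e\big(-Q(x)/4t\big).$$
Average over all $t\in\mathbb F_p$ to obtain
$$\sum_{\xi\in Z}e([x,\xi])=p^{2r-1}\,1_{\{x=0\}}+p^{r-1}-p^r\,1_{\{Q(x)=0\}} .$$
The case $x=0$ gives $|Z|$.

Next use the identity
$$(\cos f+\sin f)(\cos g+\sin g)=\cos(f-g)+\sin(f+g).$$
The sine terms cancel in the sum over $Z$ because $Z=-Z$. Hence
$$\langle\varphi_x,\varphi_y\rangle=\kappa+p^{1-2r}\Big(\sum_{\xi\in Z}e([x-y,\xi])-1\Big)=1_{\{x=y\}}+\mu\,1_{\{Q(x-y)\ne0\}} .$$
This is (9).

Finally, $G-\kappa J$ is the Gram matrix obtained by deleting the coordinate $\xi=0$, so it is positive semidefinite. Thus $B\preceq(1-\mu)I+(\mu-\kappa)J$, which gives (10). ∎

### B. Selecting the Atoms

We now discard atoms until no small set spans a dense subgraph. The proof combines Maurey's empirical method, familiar from [16], with a counting argument in the spirit of Kleitman and Winston [17].

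*Proposition 12:* For large $p$, there is a set $\Omega\subset V$ with the following properties.

- $|\Omega|\ge\frac12q^{2-\eta}$.
- Every point has at least $q$ neighbors and $q$ non-neighbors in $\Omega$.
- $\|B_\Lambda\|\le\frac18$ for every $\Lambda\subset\Omega$ with $|\Lambda|\le m_0$.

*Proof:* Put $\varepsilon=\eta/200$. For $1\le k\le q$, let $\ell_k=\min\{q,\lfloor kq^{\eta/2}\rfloor\}$. Let $\mathscr N_k$ be the set of nonnegative integer vectors $n$ on $V$ with $\|n\|_1\le4\varepsilon k$. Then
$$|\mathscr N_k|\le(q^2+1)^{4\varepsilon k}\le q^{12\varepsilon k}.$$
For $n\in\mathscr N_k$, define
$$Y_k(n)=\{y\in V:(Bn)_y>4\|n\|_2/\sqrt{\ell_k}\}.$$

*Step 1: Each $Y_k(n)$ has fewer than $\ell_k$ elements.* This is clear if $n=0$. Otherwise, suppose that $Y\subset Y_k(n)$ has $\ell_k$ elements, and put
$$u=n/\|n\|_2+\mathbf 1_Y/\sqrt{\ell_k}.$$
Both summands are unit vectors with at most $q$ nonzero entries. So $\|u\|_2\le2$ and $\|u\|_1\le2\sqrt q$, and (10) gives $u^*Bu\le8$. But $B$ has nonnegative entries, and the cross terms in $u^*Bu$ alone exceed $8$.

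*Step 2: Choose $\Omega$.* Keep each point of $V$ independently with probability $q^{-\eta}$. By Step 1, the mean of $|Y_k(n)\cap\Omega|$ is at most $kq^{-\eta/2}$. For large $p$, Chernoff's bound gives
$$\operatorname{Prob}\{|Y_k(n)\cap\Omega|\ge k/2\}\le(2\mathrm e\,q^{-\eta/2})^{k/2}\le q^{-\eta k/8}.$$
The sum $\sum_{k\ge1}q^{12\varepsilon k-\eta k/8}$ tends to zero. Thus, with probability tending to one,
$$|Y_k(n)\cap\Omega|<k/2\quad\text{for all }1\le k\le q\text{ and }n\in\mathscr N_k.\tag{11}$$

Each point has at least $\frac12q^{3/2}$ neighbors in $V$, and at least as many non-neighbors. Since $\eta<\frac12$, Chernoff's bound and a union bound show that the first two properties also hold with probability tending to one. Fix a set $\Omega$ that has these properties and satisfies (11).

*Step 3: Halve the support.* Let $\Lambda\subset\Omega$ have size $k$, where $1\le k\le q$. Let $\rho=\|B_\Lambda\|$, and choose a unit vector $w\ge0$ with $B_\Lambda w=\rho w$. Put $\tau=\varepsilon\sqrt k$.

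Draw independent Poisson variables $n_x$ with means $\tau w_x$ for $x\in\Lambda$. Their means and their variances each sum to at most $\varepsilon k$. Each column of $B_\Lambda$ has squared norm at most $k/q$. Therefore
$$\mathbb E\|n\|_1\le\varepsilon k,\qquad\mathbb E\|n\|_2^2\le2\varepsilon k,\qquad\mathbb E\|B_\Lambda(n-\tau w)\|_2^2\le\varepsilon k^2/q .$$
By Markov's inequality, some outcome is within a factor of four of all three bounds. It satisfies
$$n\in\mathscr N_k,\qquad\|n\|_2\le\sqrt k,\qquad\|B_\Lambda n-\tau\rho w\|_2\le k/\sqrt q .$$

Put $\Lambda'=\Lambda\cap Y_k(n)$, so that $|\Lambda'|<k/2$ by (11). Let $v$ be the restriction of $w$ to $\Lambda\setminus\Lambda'$. On that set, $0\le(Bn)_y\le4\sqrt{k/\ell_k}$. Hence
$$\tau\rho\|v\|_2\le4k/\sqrt{\ell_k}+k/\sqrt q\le5k/\sqrt{\ell_k}.$$
On the other hand,
$$\rho=(w-v)^*B(w-v)+2v^*Bw-v^*Bv\le\|B_{\Lambda'}\|+2\rho\|v\|_2^2 .$$
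Since $\|v\|_2\le1$, the last two displays give
$$\|B_\Lambda\|\le\|B_{\Lambda'}\|+\frac{10}\varepsilon\sqrt{k/\ell_k}\le\|B_{\Lambda'}\|+\frac{10}\varepsilon\Big(\sqrt{k/q}+2q^{-\eta/4}\Big).$$

*Step 4: Iterate.* Starting from $|\Lambda|\le m_0$, we reach the empty set after at most $1+\log_2q$ halvings. Summing the geometric series gives
$$\|B_\Lambda\|\le\frac{35}\varepsilon\sqrt{m_0/q}+\frac{20}\varepsilon\,q^{-\eta/4}(1+\log_2q)=0.07+o(1).$$
This is at most $\frac18$ for large $p$. ∎

### C. Proof of Theorem 7

Take the atoms $\varphi_x$ with $x\in\Omega$, and assume $\mu\le\frac18$. Propositions 11 and 12 give the stated bounds on $d$ and $N$ and the value of $\mu$.

For a signed support, write $M=(1-\mu)I-B'$. By (9), the entries of $B'$ agree with those of $B$ on pairs of equal sign. On pairs of opposite sign, they lie in $[0,2\mu]$. Thus
$$\|B'\|\le\|B_\Lambda\|+2\mu\sqrt{m_+m_-}\le\tfrac18+\tfrac14 ,$$
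and $\alpha(\Lambda,\theta)\ge1-\frac18-\frac38=\frac12$.

For the second item, fix $\omega\in\Omega$, and choose $2k$ of its neighbors and $2k$ of its non-neighbors in $\Omega$. These $4k$ points span a graph of average degree at most $1/(8\mu)$. At most $k/2$ of them have degree above $1/\mu$. Form $\Lambda$ from $k$ of the remaining points of each kind.

Let $u$ equal $+1$ on the non-neighbors in $\Lambda$ and $-1$ on the neighbors. Since $\mathbf 1^*u=0$, equation (9) gives $\|G_\Lambda u\|_\infty\le2$. Therefore
$$k\mu=\langle\Phi_\Lambda u,\varphi_\omega\rangle=\langle G_\Lambda u,\Phi_\Lambda^\dagger\varphi_\omega\rangle\le2\|\Phi_\Lambda^\dagger\varphi_\omega\|_1 ,$$
and so $\mathrm{ERC}(\Lambda)\le1-k\mu/2$. ∎

The matrix $H=(G-\kappa J)/(1-\kappa)$ is positive semidefinite. For $|\Lambda|\le m_0$, equation (9) gives $\|H_\Lambda\|\le\frac87(1+m_0/q+\frac18)\le2$. The dictionary is thus $2$-bounded, as claimed in Section IV-C.

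## Appendix II
## Can the Exponents Be Improved?

We prove Theorem 9. The matrix $H$ is positive semidefinite, has unit diagonal, and has rank at most $d$. In particular, $K\ge1$ and
$$\sum_{\omega,j}H_{\omega j}^2\ge N^2/d.\tag{12}$$
Put $\tau=K/m$. We may assume $\tau<1$, since otherwise there is nothing to prove.

*Lemma 13:* For each $\omega$ and each $t\in(\tau,1]$, at most $K/t$ indices $j\ne\omega$ satisfy $H_{\omega j}\ge t$. If $\kappa=0$, the same bound holds for the indices with $H_{\omega j}\le-t$.

*Proof:* Suppose the first claim fails. Choose a set $S$ of $k=\lfloor K/t\rfloor+1\le m$ offending indices. Let $u$ minimize $u^*Gu$ over probability vectors on $S$, and let $\gamma$ be the minimum. Comparison with the uniform vector gives
$$\gamma\le\kappa+(1-\kappa)K/k .$$
Optimality gives $(Gu)_j=\gamma$ on $\operatorname{supp}(u)$.

Put $s=\Phi u$. Then $\langle s,\varphi_\omega\rangle\ge\kappa+(1-\kappa)t>0$, so $\gamma>0$. By (2), the zero vector minimizes $L$ among vectors supported in $\operatorname{supp}(u)$. Since the dictionary identifies positive signals, zero is also a global minimizer. Hence $|\langle s,\varphi_\omega\rangle|\le\gamma$. This gives $t\le K/k$, a contradiction.

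When $\kappa=0$, the same argument applies to negative entries, because then $|\langle s,\varphi_\omega\rangle|\ge t$. ∎

*Proof of (a):* We compare sums of cubed eigenvalues, a device used for almost-equidistant sets by Polyanskii [18]; compare also [13]. Let $\|\cdot\|_{S_3}$ denote the $\ell_3$ norm of the eigenvalues of a symmetric matrix.

For $t>\tau$, let $A_t$ be the zero–one matrix that marks the off-diagonal entries with $H_{\omega j}\ge t$. By Lemma 13, we have $\|A_t\|\le K/t$ and $\operatorname{tr}A_t^2\le NK/t$. Thus $\|A_t\|_{S_3}\le(NK^2)^{1/3}t^{-2/3}$. It follows that the matrix
$$E=I+\tau J+\int_\tau^1A_t\,\mathrm dt$$
satisfies $\|E\|_{S_3}\le\tau N+4(NK^2)^{1/3}$.

The matrix $F=E-H$ has nonnegative entries, so $\operatorname{tr}F^3\ge0$. Hence $\|F\|_{S_3}^3$ is at most twice the sum of the cubes of the positive eigenvalues of $F$. Since $F\preceq E$, Weyl's inequality gives $\|F\|_{S_3}^3\le2\|E\|_{S_3}^3$. Hölder's inequality and the triangle inequality now yield
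$$Nd^{-2/3}\le\|H\|_{S_3}\le3\|E\|_{S_3}\le3\tau N+12(NK^2)^{1/3}.$$
Because $N\ge120Kd$, the last term is at most $\frac12Nd^{-2/3}$. Therefore $1/\tau\le6d^{2/3}$. ∎

*Proof of (b):* We use a cubic polynomial of the kind that appears in Levenshtein's bounds for spherical codes [19]. The hypothesis reads $\tau^2\le1/(4d)$. Put $a=1/(d\tau)$, so that $a\ge4\tau$, and let
$$f(t)=(t-\tau)(t+a)^2=t^3+(2a-\tau)t^2+(a^2-2a\tau)t-a^2\tau .$$
By the Schur product theorem, the entries of $H$ have a nonnegative sum, and so do their cubes. With (12), this gives
$$\frac1N\sum_{\omega,j}f(H_{\omega j})\ge N\Big(\frac{2a-\tau}d-a^2\tau\Big)\ge\frac{3N}{4d^2\tau}.$$

For an upper bound, note that $f\le0$ on $[-1,\tau]$ and $0\le f'(t)\le6(t^2+a^2)$ on $[\tau,1]$. Part (a) gives $a\le6$ and $a^2\log(1/\tau)\le a^2/\tau\le216$. By Lemma 13, each row satisfies
$$\sum_jf(H_{\omega j})\le f(1)+\int_\tau^1f'(t)\,\frac Kt\,\mathrm dt\le49+3K+1296K\le1350K .$$
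Comparing the two bounds gives $N\le1800Kd^2\tau$, which is the claim. ∎

*Proof of (c):* Both parts of Lemma 13 apply, so each row satisfies
$$\sum_jH_{\omega j}^2\le1+N\tau^2+\int_\tau^12t\cdot\frac{2K}t\,\mathrm dt\le N\tau^2+5K .$$
By (12) and the assumption $N\ge120Kd$, we obtain $\tau^2\ge23/(24d)$. Hence $m<2K\sqrt d$. ∎
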